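\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,times}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.08in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Dis}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Does Momentum Need an Active Constraint to Help Frank Wolfe?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
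Li, Couti\~no, Giannakis and Leus proved that accelerated Frank Wolfe (AFW), a momentum method whose coefficients are fixed in advance, converges at rate $\tilde\Oh(k^{-2})$ on an $\ell_2$ norm ball when the constraint is active. We remove the activity assumption. Without any modification, AFW converges at rate $\Oh(k^{-7/5})$ for every smooth convex objective on every strongly convex set, whereas standard Frank Wolfe has worst-case error $\Omega(1/k)$. For an active constraint with condition number $\kappa$, the same analysis replaces $\tilde\Oh(\kappa^2/k^2)$ by $\Oh(\kappa^{6/7}/k^2)$. We then damp the momentum on all time scales, still with coefficients that do not depend on the problem. The damped method attains $k^{-2+o(1)}$ on strongly convex sets and $k^{-1-2/q+o(1)}$ on $q$-uniformly convex sets, in every norm. These two exponents are optimal even among first-order methods that may project and that know all problem constants.
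\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{align}\label{eq.prob}
\min_{\bx\in\X} f(\bx)
\end{align}
for a smooth convex function $f$ and a compact convex set $\X\subset\mathbb{R}^d$. A minimizer is written $\bx^*$. The Frank Wolfe (FW) method \citep{frank} accesses $\X$ only by minimizing linear functions over it, an operation called an \emph{FW step}. With step size $\frac{2}{k+2}$ its error after $k$ iterations is $\Oh(1/k)$. On general sets in high dimension, no method based on FW steps does better \citep{jaggi,lan}.

\citet{li} combined FW with Nesterov momentum. Their accelerated Frank Wolfe (AFW) keeps a convenient feature of FW: it is \emph{open-loop}. By this we mean that all queries and the output are linear combinations of the starting point and of earlier oracle answers, with coefficients that depend only on the iteration counter and the iteration budget. Such a method uses no problem constants, function values, norms or tests. The main result of \citet[Theorem 3]{li} assumes that $\X$ is an $\ell_2$ norm ball of diameter $D$, that $f$ is $L$-smooth, and that the constraint is active, $\|\nabla f(\bx^*)\|^2\ge G>0$. It gives
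\begin{align}\label{eq.old}
f(\bx_k)-f(\bx^*)=\Oh\Big(\min\Big\{\frac{LD^2T+C'\ln k}{k^2},\ \frac{LD^2}{k}\Big\}\Big),
\end{align}
where $C'$ and $T$ depend on the problem, and the proof takes $T$ of order at least $L^2D^2/G$.

As $G\to0$, only the $1/k$ term of \eqref{eq.old} survives. The obstacle, as \citet{li} explain, is that the averaged gradient may come close to zero, and then consecutive FW steps may land far apart. We show that these jumps need not be prevented, because their errors do not simply add up.

\subsection{Related works}

\textit{Open-loop FW.} On curved sets, open-loop methods are known to be fast when the gradient is bounded away from zero or when $f$ satisfies an error bound \citep{kerdreux2,wirth1,wirth2}. In the former case, suitable step sizes beat any fixed power of $k$ on strongly convex sets \citep{wirth2,wirth3}. For an objective that is only smooth and convex, the best open-loop result we know of is due to \citet{pokutta1}. It gives FW an $o(1/k)$ error on each fixed instance under a curvature condition, and does not improve the exponent.

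\textit{FW with feedback or known constants.} With line search, FW converges linearly on strongly convex sets if the gradient does not vanish \citep{levitin}, and at rate $\Oh(k^{-2})$ if $f$ is strongly convex \citep{garber}. For strongly convex $f$ and known constants, other methods reach the optimal order $k^{-4}$ \citep{grimmer,pokutta2}. Closest to our assumptions is Gauge FW \citep{abernethy,wang}, which attains $\Oh(k^{-2})$ for smooth convex $f$ on strongly convex sets containing the origin in their interior. It shrinks each FW step by a data-dependent factor, tuned with $L$ and the curvature. Thus the exponent $2$ is known for tuned methods, and our question is whether it can be reached with no tuning and no feedback.

\textit{Momentum and damping.} We borrow several ideas. The gap in Lemma \ref{lem.energy} is the estimate sequence gap of \citet{li}. Curvature enters it as in the analysis of follow-the-leader \citep{huang}. The mechanical view of momentum is well established \citep{diakonikolas}. Pairing a gradient with a weighted average of past iterates is the mechanism of Zames--Falb multipliers \citep{zames,lessard}. Damping that is uniform over frequencies goes back to \citet{bode}, and momentum on several time scales was proposed by \citet{lucas}.

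\subsection{Our contributions}

We first improve both terms of \eqref{eq.old} for AFW itself, and extend the result to all strongly convex sets (Theorem \ref{thm.afw}). The second term becomes $k^{-7/5}$. In the first, the logarithm disappears and the dependence on $G$ drops from $G^{-1}$ to $G^{-3/7}$. A planar example shows that standard FW satisfies neither bound. To our knowledge, this is the first exponent larger than $1$ for an open-loop FW method that holds for all smooth convex objectives.

We then introduce damped AFW (DAFW), which is also open-loop and uses one gradient and one FW step per iteration. It converges at rate $k^{-2+o(1)}$ on strongly convex sets, wherever the minimizer lies. The same coefficients give $k^{-1-2/q+o(1)}$ on $q$-uniformly convex sets, which include all $\ell_p$ norm balls with $1<p<\infty$ (Theorem \ref{thm.dafw}). Up to the factor $k^{o(1)}$, these rates match the lower bounds for first-order methods.

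\textbf{Notation}. Vectors are set in bold. Throughout, $\|\cdot\|$ is an arbitrary norm and $\|\cdot\|_*$ is its dual. The letter $C$ denotes absolute constants whose value may change between occurrences. Intervals of indices contain only integers.

\section{Preliminaries}

The first three assumptions below are always in force.

\begin{assumption}\label{as.f}
(Smooth convex objective.) The function $f:\mathbb{R}^d\to\mathbb{R}$ is convex, and $\|\nabla f(\bx)-\nabla f(\by)\|_*\le L\|\bx-\by\|$ for all $\bx,\by$, where $L>0$.
\end{assumption}

\begin{assumption}\label{as.set}
(Bounded constraint set.) The set $\X$ is compact and convex, and its diameter is $D>0$.
\end{assumption}

\begin{assumption}\label{as.curved}
(Curvature.) There are $q\in[2,\infty]$ and $R\ge D/2$ such that for every $\bth$, every minimizer $\bv$ of $\ip{\bth}{\cdot}$ over $\X$, and every $\bx\in\X$,
\begin{align*}
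\ip{\bth}{\bx-\bv}\ \ge\ \frac{\|\bth\|_*\,\|\bx-\bv\|^q}{2RD^{q-2}}.
\end{align*}
For $q=\infty$ no condition is imposed.
\end{assumption}

\begin{assumption}\label{as.active}
(Active constraint, used only where stated.) $\|\nabla f(\bx^*)\|_*^2\ge G>0$.
\end{assumption}

Assumption \ref{as.curved} is the scaling inequality satisfied by $q$-uniformly convex sets \citep{kerdreux1}. Strongly convex sets have $q=2$, and for an $\ell_2$ norm ball $R$ is the radius. In its own norm, an $\ell_p$ norm ball with $1<p<\infty$ has $q=\max\{2,p\}$, and $R/D$ depends only on $p$. Assumption \ref{as.f} implies \citep[Theorem 2.1.5]{nesterov}
\begin{align}\label{eq.smooth}
\frac{1}{2L}\|\nabla f(\bx)-\nabla f(\by)\|_*^2\le f(\bx)-f(\by)-\ip{\nabla f(\by)}{\bx-\by}\le\frac L2\|\bx-\by\|^2 .
\end{align}

\begin{algorithm}[h]
\caption{AFW \citep{li}}\label{alg.afw}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\bv_0=\bx_0\in\X$, $\bth_0=\mathbf{0}$, $\delta_k=\frac{2}{k+3}$
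\For{$k=0,1,\dots$}
\State $\by_k=(1-\delta_k)\bx_k+\delta_k\bv_k$
\State $\bth_{k+1}=(1-\delta_k)\bth_k+\delta_k\nabla f(\by_k)$
\State $\bv_{k+1}\in\argmin_{\bv\in\X}\ip{\bth_{k+1}}{\bv}$
\State $\bx_{k+1}=(1-\delta_k)\bx_k+\delta_k\bv_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

AFW is recalled in Alg.~\ref{alg.afw}. Ties in FW steps may be broken arbitrarily. Dividing the norm by $D$ and the objective by $LRD$ does not change the iterates of either of our algorithms. In all lemmas and proofs we therefore assume
\begin{align}\label{eq.normal}
f(\bx^*)=0,\qquad D=1,\qquad LR=1,\qquad\text{hence}\qquad L\le2,\qquad \ip{\bth}{\bx-\bv}\ge\frac L2\|\bth\|_*\|\bx-\bv\|^q ,
\end{align}
the last inequality being required only for $q<\infty$. This rescaling turns $G$ into $G/(LR)^2$.

\section{Connections between momentum and a moving particle}\label{sec.particle}

Consider AFW with $q=2$. Put $A_k=\frac{(k+1)(k+2)}{2}$ and $a_k=A_{k+1}-A_k=k+2$, so that $\delta_k=a_k/A_{k+1}$. Let $\bg_k=\nabla f(\by_k)$, and let $\varphi_k(\bx)=f(\by_k)+\ip{\bg_k}{\bx-\by_k}$ be the supporting hyperplane at $\by_k$. Define
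\begin{gather*}
\bs_k=A_k\bth_k=\sum_{i<k}a_i\bg_i,\qquad E_k=A_kf(\bx_k)-\sum_{i<k}a_i\varphi_i(\bv_k),\\
d_k=A_{k+1}(f-\varphi_k)(\bx_{k+1})+A_k(f-\varphi_k)(\bx_k)\ge0 .
\end{gather*}
We call $k$ a \emph{turning point} if $\|\bs_k\|_*\le4$. The stretch between two consecutive turning points is a \emph{swing}.

\begin{lemma}\label{lem.energy}
It holds that $E_0=f(\bx_0)$ and $E_k\ge A_kf(\bx_k)$. Moreover, $E_{k+1}-E_k+d_k\le4$ if $k$ is a turning point, and $E_{k+1}-E_k+d_k\le0$ otherwise.
\end{lemma}

Think of $\bx_k$ as a particle with potential energy $A_kf(\bx_k)$ and kinetic energy $\sigma_k=\ip{\bs_k}{\bx_k-\bv_k}\in[0,\|\bs_k\|_*]$. Their sum $H_k$ differs from $E_k$ by a slowly varying term. The next three observations are only intuition. Their rigorous versions, like all proofs, are in the Appendix.

\textbf{Connection 1.} Energy enters only at turning points, where the kinetic energy is small, and each turning point adds a bounded amount. Treating every iteration as a turning point yields the rate $\Oh(1/k)$.

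\textbf{Connection 2.} The gradients collected between two turning points nearly cancel. By convexity, a particle that starts high above the minimum must then descend substantially in between. This is the virial theorem of mechanics. When the energy $H$ is large, it limits the number of shallow swings.

\textbf{Connection 3.} A deep swing of duration $n$ dissipates energy of order at least $H^2/n^3$. It can be profitable only if $n\gtrsim H^{2/3}$. This suggests $H\lesssim k/H^{2/3}$, that is, $H\lesssim k^{3/5}$. To do better, slow swings must be damped as well.

\section{FW benefits from momentum without an active constraint}

\subsection{AFW convergence on strongly convex sets}\label{sec.afw}

The next lemma bounds the growth of the gap over one block of iterations.

\begin{lemma}\label{lem.block}
Let $q=2$, $c=1/112$, and let $N\ge112$ be an integer. If $N\le k\le k'\le(1+c)N$, then $E_{k'}-E_k\le1400\lceil N^{1/5}\rceil^3$.
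\end{lemma}

Summing over blocks gives a rate that needs no activity. If the constraint is active, turning points eventually cease and the gap stops growing.

\begin{theorem}\label{thm.afw}
Let Assumptions \ref{as.f}--\ref{as.curved} hold with $q=2$. Put $\kappa=1+LR/\sqrt G$ if Assumption \ref{as.active} holds, and $\kappa=\infty$ otherwise. Then, for all $k\ge1$, AFW satisfies
\begin{align*}
f(\bx_k)-f(\bx^*)\le\frac{2\big(f(\bx_0)-f(\bx^*)\big)}{(k+1)(k+2)}+C\,LRD\,\min\Big\{\frac{\kappa^{6/7}}{k^2},\ \frac1{k^{7/5}}\Big\}.
\end{align*}
\end{theorem}

For an $\ell_2$ norm ball $LRD=LD^2/2$, so Theorem \ref{thm.afw} sharpens each term of \eqref{eq.old} with the same algorithm and the same step sizes.

\textbf{Is the gain due to momentum?} Fix $k\ge1$ and $\gamma=\frac{1}{\sqrt2(k+1)}$. On the Euclidean unit disc take $f(\xi_1,\xi_2)=\psi(\xi_1)+\gamma\xi_2$, where $\psi(0)=0$ and $\psi'(\xi)$ is $\xi$ clipped to $[-\gamma,\gamma]$. Then $L=1$, $\bx^*=(0,-1)$ and $G=\gamma^2$. Run FW from $(1,0)$ with step size $\frac2{t+2}$. While the first coordinate has magnitude at least $\gamma$, the gradient is $(\pm\gamma,\gamma)$. Induction then gives
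\begin{align*}
\bx_t=\frac1{\sqrt2}\Big((-1)^t\frac{2\lceil t/2\rceil}{t(t+1)},\ -1\Big),\qquad 1\le t\le k .
\end{align*}
Hence $f(\bx_k)-f(\bx^*)\ge\gamma(1-1/\sqrt2)\ge\frac1{5(k+1)}$. Since $\kappa=\Theta(k)$ here, the worst-case bounds of FW cannot be better than $1/k$ and $\kappa/k^2$. AFW beats both.

\subsection{Near-optimal rates through damping}\label{sec.dafw}

DAFW is listed in Alg.~\ref{alg.dafw}. Lines 7--10 form an AFW iteration with a constant step, anchored at the first point of the epoch. The new ingredient is Line 6, which pulls the iterate weakly toward $J$ running averages, one for each dyadic time scale.

\begin{algorithm}[h]
\caption{DAFW with a budget of $K\ge100$ iterations}\label{alg.dafw}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\hat\bx\in\X$, $\omega=\sqrt{\ln K\ln\ln K}$, $S=\lceil e^{\omega}\rceil$, $J=\lfloor\log_2\frac{K-1}{S}\rfloor$, $m=2^J$
\State $\hat\bx\leftarrow$ a minimizer of $\ip{\nabla f(\hat\bx)}{\cdot}$ over $\X$
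\For{each of $S$ epochs}
\State $\bx_0=\bv_0=\bu^1=\dots=\bu^J=\hat\bx$, \ $\bth_0=\mathbf{0}$
\For{$t=1,\dots,m$}
\State $\bar\bx_t=\bx_{t-1}+\frac1{2J}\sum_{l=1}^J2^{-l}(\bu^l-\bx_{t-1})$
\State $\by_t=\bar\bx_t+\frac1m(\bv_{t-1}-\bx_0)$
\State $\bth_t=\bth_{t-1}+\nabla f(\by_t)$
\State $\bv_t\in\argmin_{\bv\in\X}\ip{\bth_t}{\bv}$
\State $\bx_t=\bar\bx_t+\frac1m(\bv_t-\bx_0)$
\State $\bu^l\leftarrow(1-2^{-l})\bu^l+2^{-l}\bx_t$ for $l=1,\dots,J$
\EndFor
\State $\hat\bx\leftarrow\frac12\bx_0+\frac1{2m}\sum_{t=1}^m\bv_t$
\EndFor
\State \textbf{Return:} $\hat\bx$
\end{algorithmic}
\end{algorithm}

The point $\bar\bx_t$ is a convex combination of $\bx_0,\dots,\bx_{t-1}$. By induction, $\bx_t$ and $\by_t$ lie in $\bx_0+\frac tm(\X-\bx_0)\subseteq\X$, so no projection is needed. The condition $K\ge100$ ensures $J\ge1$. DAFW uses at most $K$ gradients and $K$ FW steps. It stores $\Oh(\ln K)$ vectors and performs $\Oh(d\ln K)$ additional operations per iteration.

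\begin{lemma}\label{lem.epoch}
There is an absolute constant $C_0\ge1$ with the following property. For any integer $r\ge1$, put $\Gamma=(C_0J^2)^{r+1}$ and $\Lambda=2m^{1/r}$. Then an epoch that starts at $\bx_0$ ends at a point $\hat\bx$ with
\begin{align*}
f(\hat\bx)\le\Big(1-\frac1{2\Gamma}\Big)f(\bx_0)+\frac{\Lambda\Gamma}{m^{1+2/q}} .
\end{align*}
\end{lemma}

The integer $r$ appears only in the analysis. Choosing it to balance $\Gamma$ and $\Lambda$ gives the rate.

\begin{theorem}\label{thm.dafw}
Let Assumptions \ref{as.f}--\ref{as.curved} hold, in any norm and with any $q\in[2,\infty]$. For every $K\ge100$, the output of DAFW satisfies
\begin{align*}
f(\hat\bx)-f(\bx^*)\le C\,e^{8\sqrt{\ln K\ln\ln K}}\ \frac{LRD}{K^{1+2/q}} .
\end{align*}
In particular, on strongly convex sets the error is at most $LRD\,K^{-2+o(1)}$.
\end{theorem}

The bound does not involve $G$, the position of $\bx^*$ or the dimension. Since DAFW never uses the norm or $q$, it holds for all admissible choices at once.

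\textbf{Optimality on $\ell_p$ norm balls.} Let $2\le p<\infty$ and $d\ge K$. \citet{guzman} show that every deterministic first-order method with $K$ queries has error $\Omega_p(LK^{-1-2/p})$ on the unit $\ell_p$ norm ball, for some convex $f$ that is $L$-smooth in the $\ell_p$ norm. The method may know $L$ and may project. Hence the exponent in Theorem \ref{thm.dafw} is optimal for every finite $q$. For $q=\infty$ it matches the lower bound on FW steps \citep{jaggi,lan}.

\section{Conclusions}

On curved sets, momentum helps FW whether or not the constraint is active. AFW as originally proposed is polynomially faster than standard FW in the worst case, and a damped version reaches the optimal exponent while remaining open-loop. These are statements about rates. The constants are large, the factor $K^{o(1)}$ dominates at practical budgets, and we make no empirical claims. We have not determined whether $7/5$ is the exact exponent of AFW, or whether an open-loop method can attain $\Oh(k^{-2})$ without the extra factor.

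\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs for Sections \ref{sec.particle} and \ref{sec.afw}}

\subsection{Proof of Lemma \ref{lem.energy}}
\begin{proof}
Clearly $E_0=f(\bx_0)$. The point $\bv_k$ minimizes $\sum_{i<k}a_i\varphi_i$ over $\X$, and $\varphi_i(\bx^*)\le0$. Hence $E_k\ge A_kf(\bx_k)$. Since $\varphi_k$ is affine, $a_k\varphi_k(\bv_{k+1})=A_{k+1}\varphi_k(\bx_{k+1})-A_k\varphi_k(\bx_k)$. Therefore
\begin{align*}
E_{k+1}-E_k+d_k=2A_{k+1}(f-\varphi_k)(\bx_{k+1})-\ip{\bs_k}{\bv_{k+1}-\bv_k}\stackrel{(a)}{\le}\frac L2\big(4-\|\bs_k\|_*\big)\|\bv_{k+1}-\bv_k\|^2 ,
\end{align*}
where (a) uses \eqref{eq.smooth}, \eqref{eq.normal}, $\bx_{k+1}-\by_k=\delta_k(\bv_{k+1}-\bv_k)$ and $A_{k+1}\delta_k^2\le2$. The claim follows from $L\le2$ and $D=1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.block}}

We first show that a short profitable swing is shallow.

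\begin{lemma}\label{lem.shallow}
Let $t<t'\le2t$ be consecutive turning points with $E_{t'}>E_t$. Then $\sigma_i\le20(t'-t)^{3/2}$ for all $i\in[t,t']$.
\end{lemma}
\begin{proof}
Let $n=t'-t$. Lemma \ref{lem.energy} gives $\sum_{t\le j<t'}d_j\le4$. By \eqref{eq.smooth}, the squares of the $2n$ numbers $\|\bg_j-\nabla f(\bx_j)\|_*$ and $\|\bg_j-\nabla f(\bx_{j+1})\|_*$, $t\le j<t'$, sum to at most $16/A_t$. By the triangle and Cauchy--Schwarz inequalities, any two of $\bg_t,\dots,\bg_{t'-1}$ are within $\sqrt{32n/A_t}\le8\sqrt n/(t+1)$ of each other. Each is then within the same distance of their weighted mean $\bar\bg=(\bs_{t'}-\bs_t)/(A_{t'}-A_t)$. Now write
\begin{align*}
\bs_i=\big[\bs_t+(A_i-A_t)\bar\bg\big]+\sum_{t\le j<i}a_j(\bg_j-\bar\bg).
\end{align*}
The bracket is a convex combination of $\bs_t$ and $\bs_{t'}$, and $a_j\le2(t+1)$. Thus $\sigma_i\le\|\bs_i\|_*\le4+16n^{3/2}$.
\end{proof}

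Recall that $H_k=A_kf(\bx_k)+\sigma_k$, and put $Z_k=E_k-H_k=-\sum_{i<k}a_i\varphi_i(\bx_k)$. Using $\bx_{k+1}-\bx_k=\frac{a_k}{A_k}(\bv_{k+1}-\bx_{k+1})$, we find
\begin{align}\label{eq.Z}
Z_{k+1}-Z_k=-a_k\varphi_k(\bx_k)-\ip{\bs_{k+1}}{\bx_{k+1}-\bx_k}=\frac{a_k}{A_k}\big(\sigma_{k+1}-A_kf(\bx_k)+\epsilon_k\big).
\end{align}
Here $\frac{a_k}{A_k}=\frac2{k+1}$, and $\epsilon_k=A_k(f-\varphi_k)(\bx_k)\in[0,2]$ because $\|\bx_k-\by_k\|\le\delta_k$.

\begin{proof}[Proof of Lemma \ref{lem.block}]
Let $\tau=\lceil N^{1/5}\rceil\ge2$ and $\Delta=1400\tau^3$. Suppose that $E_{k'}-E_k>\Delta$.

\emph{Step 1: an interval of almost constant energy.} Let $b$ maximize $E_i$ over $[k,k']$, and let $\bar H=\max_{k\le i\le b}H_i$. By \eqref{eq.Z}, any two values of $Z$ on $[k,b]$ differ by at most $2c(\bar H+2)$. So $\Delta<E_b-E_k\le\bar H+2c(\bar H+2)$, which gives $\bar H\ge\Delta/2$.

Let $b'$ be the last index in $[k,b]$ with $E_{b'}\le E_b-c\Delta$, and let $I=[b',b]$. Increments of $E$ are at most $4$, so $E_i\ge E_b-c\Delta-4$ on $I$. Comparison with the index attaining $\bar H$ gives
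\begin{align*}
H_i\ge\bar H-(c\Delta+4)-2c(\bar H+2)\ge(1-5c)\bar H,\qquad i\in I .
\end{align*}
Define the depth of a point by $\rho(\bx)=\bar H-A_Nf(\bx)$. Since $1-2c\le A_N/A_i\le1$ on $I$,
\begin{align}\label{eq.depth}
\sigma_i\le\rho(\bx_i)\le\sigma_i+7c\bar H,\qquad i\in I .
\end{align}

\emph{Step 2: the virial inequality.} Let $t<t'$ be any two turning points in $I$, and let $\rho_{t,t'}=\max_{t\le i\le t'}\rho(\bx_i)$. By \eqref{eq.Z} and \eqref{eq.depth}, $Z_i-Z_{i+1}\ge\frac{a_i}{A_N}(\bar H-2\rho_{t,t'}-2)$ for $t\le i<t'$. For every $\bx$, convexity gives
\begin{align*}
(A_{t'}-A_t)f(\bx)\ge\sum_{t\le i<t'}a_i\varphi_i(\bx)=Z_t-Z_{t'}+\ip{\bs_{t'}}{\bx-\bx_{t'}}-\ip{\bs_t}{\bx-\bx_t}.
\end{align*}
Multiply by $\frac{A_N}{A_{t'}-A_t}$, which is at most $\frac{N}{t'-t}$, and use $\|\bx_{i+1}-\bx_i\|\le2/N$. The result is
\begin{align}\label{eq.virial}
\rho(\bx)\le2\rho_{t,t'}+10+\frac{8N\|\bx-\bx_t\|}{t'-t}.
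\end{align}

\emph{Step 3: good turning points are not profitable.} Call a turning point $t\in I$ \emph{good} if for each $j\in\{0,1,2\}$ there is a turning point $t_j\in I$ with $\tau^j\le t_j-t\le\tau^{j+2}$. For a good $t$ we may take $t_0$ to be the next turning point. Apply \eqref{eq.virial} three times:
\begin{itemize}
\item with $t'=t_2$ and $\bx=\bx^*$, for which $\rho(\bx)=\bar H$ and $N\|\bx-\bx_t\|\le\tau^5$;
\item with $t'=t_1$ and the iterate $\bx$ attaining $\rho_{t,t_2}$, for which $N\|\bx-\bx_t\|\le2\tau^4$;
\item with $t'=t_0$ and the iterate $\bx$ attaining $\rho_{t,t_1}$, for which $N\|\bx-\bx_t\|\le2\tau^3$.
\end{itemize}
Each time, the last two terms of \eqref{eq.virial} sum to at most $18\tau^3$. Hence $\bar H\le8\rho_{t,t_0}+126\tau^3$. If $E_{t_0}>E_t$, then Lemma \ref{lem.shallow} and \eqref{eq.depth} give $\rho_{t,t_0}\le20\tau^3+7c\bar H$. As $56c=1/2$, this forces $\bar H\le572\tau^3<\Delta/2$, which is false. So $E_{t_0}\le E_t$ for every good $t$.

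\emph{Step 4: few turning points are not good.} Two turning points of $I$ that fail the condition for the same $j$ differ by less than $\tau^j$ or by more than $\tau^{j+2}$. Any $\tau^{j+2}$ consecutive integers thus contain at most $\tau^j$ of them. Since $|I|\le\tau^5$, at most $3\tau^3$ turning points of $I$ are not good.

By Lemma \ref{lem.energy}, $E$ does not increase on $I$ before the first turning point. From each turning point to the next one, or to $b$ from the last one, it increases by at most $4$. With Step 3 we get $E_b-E_{b'}\le12\tau^3<c\Delta$, contradicting the choice of $b'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.afw}}
\begin{proof}
Let $N_0=224$ and $N_{i+1}=\lfloor(1+c)N_i\rfloor\ge(1+c/2)N_i$. Use Lemma \ref{lem.energy} up to $N_0$ and Lemma \ref{lem.block} on each block $[N_i,N_{i+1}]$. Summing a geometric series gives
\begin{align}\label{eq.E}
E_k\le f(\bx_0)+Ck^{3/5}.
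\end{align}
Division by $A_k$ proves the $k^{-7/5}$ bound.

Now let Assumption \ref{as.active} hold. Increasing $G$ only decreases $\kappa=1+1/\sqrt G$, so we may take $G=\|\nabla f(\bx^*)\|_*^2$. Then $f(\bx_0)\le\sqrt G+1$ by \eqref{eq.smooth}. Choose a unit vector $\bu$ with $\ip{\nabla f(\bx^*)}{\bu}=\sqrt G$, and let $\bx=\bx^*-\frac{\sqrt G}2\bu$. Then $f(\bx)\le-G/4$. At a turning point $t\ge1$,
\begin{align*}
E_t\ge-\sum_{i<t}a_i\varphi_i(\bx)+\ip{\bs_t}{\bx-\bv_t}\ge\frac{t^2G}{8}-4-2\sqrt G .
\end{align*}
With \eqref{eq.E}, this gives $t^2G\le24\sqrt G+Ct^{3/5}$, and so $t^{7/5}\le C\kappa^2$. All turning points therefore satisfy $t\le C\kappa^{10/7}$. After the last one, $E$ increases by at most $4$. Thus $E_k\le f(\bx_0)+C\kappa^{6/7}$ for all $k$. Divide by $A_k$ and undo the normalization \eqref{eq.normal}.
\end{proof}

\section{Proofs for Section \ref{sec.dafw}}

The symbols $\varphi_t,\bg_t,\bs_t,\sigma_t,d_t,H_t$ and the term turning point are redefined in this section as their analogues for DAFW.

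\subsection{Properties of the damping}

Let $W_n=0$ for $n<0$, let $W_0=1$, and for $n\ge1$ let
\begin{align*}
W_n=\frac1{2J}\sum_{l=1}^J2^{-l}(1-2^{-l})^n,\qquad w_n=W_{n-1}-W_n .
\end{align*}
Then $\sum_{n\ge1}w_n=1$, and $w_n=\frac1{2J}\sum_l4^{-l}(1-2^{-l})^{n-1}$ for $n\ge2$. With the convention $\bx_t=\bx_0$ for $t<0$, unrolling Lines 6 and 11 gives $\bar\bx_t=\sum_{n\ge1}w_n\bx_{t-n}$.

\begin{lemma}\label{lem.kernel}
The sequences $(W_n)_{n\ge0}$ and $(w_n)_{n\ge1}$ are positive and nonincreasing. In addition:
\begin{enumerate}
\item[i)] $\sum_{n\ge1}W_n\le\frac12$ and $W_m\ge\frac1{8Jm}$;
\item[ii)] $w_n\ge\frac1{32Jn^2}$ and $W_n\le16Jnw_n$ for $1\le n\le2m$;
\item[iii)] $\sum_{i=1}^{\min\{n,b\}}(W_{n-i}-W_n)\le192Jb^2w_n$ for $1\le b\le m$ and $n\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $1-\epsilon\ge4^{-\epsilon}$ for $0\le\epsilon\le\frac12$. Part i) follows by summing geometric series and by keeping only the term $l=J$. Monotonicity is then clear, since $w_1\ge\frac12\ge w_2$.

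For ii) with $n\ge2$, keep a term of $w_n$ with $n/2\le2^l\le n$. The case $n=1$ is immediate. The bound on $W_n$ follows because $nW_n\le\frac12$.

For iii) with $n\le2b$, the left side is at most $\frac32$, and ii) applies. If $n>2b$, the left side is at most $b^2w_{n-b+1}$. In that case $(1-2^{-l})^{n-b}\le(1-2^{-l})^{n/2}\le(1-2^{-l-1})^{n-1}$. So for $l<J$, term $l$ of $w_{n-b+1}$ is at most four times term $l+1$ of $w_n$. Term $J$ is at most four times term $J$ of $w_n$, because $b\le m$. Hence $w_{n-b+1}\le8w_n$.
\end{proof}

Fix one epoch and translate so that $\bx_0=\mathbf{0}$. Every point of $\X$ then has norm at most $1$. Put
\begin{align*}
\lambda=m^{1-2/q},\qquad F(\bp)=\frac{m^2}{\lambda}\big[f(\bp/m)-f(\mathbf{0})\big],\qquad \bp_t=m\bx_t,\qquad F_t=F(\bp_t),\qquad \Theta=-F(m\bx^*).
\end{align*}
The function $F$ is convex and $(L/\lambda)$-smooth. Let $\varphi_t$ be its supporting hyperplane at $m\by_t$, with slope $\bg_t$. The vector $\bs_t=\sum_{u=1}^t\bg_u$ is a positive multiple of $\bth_t$. Define
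\begin{gather*}
\sigma_t=-\ip{\bs_t}{\bv_t}=\max_{\bv\in\X}\ip{-\bs_t}{\bv}\in[0,\|\bs_t\|_*],\qquad B_{j,u}=F_j-\varphi_u(\bp_j)\ge0,\qquad d_u=\sum_{n\ge1}w_nB_{u-n,u},\\
\bz_t=\sum_{n\ge0}W_n\bp_{t-n},\qquad U_t=\sum_{n\ge0}W_nF_{t-n},\qquad H_t=U_t+\sigma_t .
\end{gather*}
All series below converge because $W_n$ decays geometrically. An index $t\in[0,m]$ is a \emph{turning point} if $\|\bs_t\|_*\le1$. In particular, $0$ is a turning point, and $H_0=0$.

\begin{lemma}\label{lem.basic}
For $1\le t\le m$ we have $\bz_t-\bz_{t-1}=\bv_t$, $\|\bp_t-\bp_{t-1}\|\le2$ and $B_{t,t}\le1$. If $0\le a\le b\le m$ and no turning point lies strictly between $a$ and $b$, then
\begin{align}\label{eq.balance}
H_b+\sum_{u=a+1}^bd_u\le H_a+2 .
\end{align}
\end{lemma}
\begin{proof}
Line 10 gives $\bv_t=\bp_t-\sum_{n\ge1}w_n\bp_{t-n}=\bz_t-\bz_{t-1}$. Equivalently, $\bp_t-\bp_{t-1}=\bv_t-\sum_{n\ge1}W_n(\bp_{t-n}-\bp_{t-n-1})$. The second claim follows by induction from Lemma \ref{lem.kernel} i). With $\nu=\|\bv_t-\bv_{t-1}\|=\|\bp_t-m\by_t\|\le1$, smoothness gives $B_{t,t}\le\frac{L\nu^2}{2\lambda}\le1$.

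Substituting $F_j=\varphi_t(\bp_j)+B_{j,t}$ into $U_t-U_{t-1}=F_t-\sum_{n\ge1}w_nF_{t-n}$ gives $U_t-U_{t-1}=\ip{\bg_t}{\bv_t}+B_{t,t}-d_t$. Hence
\begin{align*}
H_t-H_{t-1}+d_t=B_{t,t}-\ip{\bs_{t-1}}{\bv_t-\bv_{t-1}}\le\nu^2/\lambda\le1 .
\end{align*}
If $\nu\le m^{-1/q}$, which always holds for $q=\infty$, this quantity is at most $1/m$. If $\nu>m^{-1/q}$ and $t-1$ is not a turning point, it is at most $\frac L2(\nu^2/\lambda-\nu^q)\le0$ by \eqref{eq.normal}. Summing over $a<t\le b$ gives \eqref{eq.balance}.
\end{proof}

\subsection{Every deep swing dissipates energy}

In this subsection $\alpha<\beta$ are consecutive turning points, $T=\beta-\alpha$, and $\Dis=1+\sum_{u=\alpha+1}^\beta d_u$. In the two proofs we count indices from $\alpha$, so that the swing is $[0,T]$ and negative indices refer to its past. Nothing is assumed about that past.

\begin{lemma}\label{lem.kinetic}
It holds that $\sum_{u=\alpha}^\beta\sigma_u\le CJ^2T\Dis$.
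\end{lemma}
\begin{proof}
The idea is that $\sigma_u$ is a convex function of $u$, up to the dissipation. Let $0\le a<b\le T$. Exchanging the order of summation gives
\begin{align*}
\sum_{a<i<b}\ip{\bg_{i+1}}{\bz_i-\bz_a}=\sum_{a<i<b}\ip{\bs_b-\bs_i}{\bv_i}\ge\sum_{a<i<b}(\sigma_i-\sigma_b).
\end{align*}
For each term on the left, with $u=i+1$,
\begin{align*}
\ip{\bg_u}{\bz_i-\bz_a}=U_i-U_a+\sum_{j\le i}(W_{a-j}-W_{i-j})B_{j,u}\stackrel{(a)}{\le}\sigma_a-\sigma_i+2+\sum_{j\le a}(W_{a-j}-W_{u-j})B_{j,u},
\end{align*}
where (a) uses \eqref{eq.balance}, $B_{j,u}\ge0$ and the monotonicity of $W$. Combine the two displays and sum over $a\in[0,b-1]$. For fixed $u$ and $j$, Lemma \ref{lem.kernel} iii) bounds the total coefficient of $B_{j,u}$ by $192Jb^2w_{u-j}$. For $b\ge2$ we have $b^2\le4\binom b2$, and so
\begin{align}\label{eq.convex}
\sum_{0\le a<i<b}(2\sigma_i-\sigma_a-\sigma_b)\le770J\Dis\binom b2 .
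\end{align}
In terms of the means $\bar\sigma_n=\frac1n\sum_{i=0}^{n-1}\sigma_i$, the left side of \eqref{eq.convex} equals
\begin{align}\label{eq.means}
\binom b2(\bar\sigma_b-\sigma_b)+3\sum_{n=1}^{b-1}n(\bar\sigma_b-\bar\sigma_n).
\end{align}

Put $\zeta=1600J\Dis$, and let $b$ maximize $\bar\sigma_n-\zeta\sum_{i=1}^n\frac1i$ over $n\in[1,T]$. Then $\sigma_b\le\bar\sigma_b+\zeta$. Indeed, for $b<T$ this follows from $\frac{\sigma_b-\bar\sigma_b}{b+1}=\bar\sigma_{b+1}-\bar\sigma_b\le\frac\zeta{b+1}$, and for $b=T$ it follows from $\sigma_T\le1$. Maximality also gives
\begin{align*}
\sum_{n=1}^{b-1}n(\bar\sigma_b-\bar\sigma_n)\ge\zeta\sum_{1\le n<i\le b}\frac ni=\frac\zeta2\binom b2 .
\end{align*}
So \eqref{eq.means} is at least $\frac\zeta2\binom b2$, which contradicts \eqref{eq.convex} unless $b=1$. Therefore $\bar\sigma_T\le\sigma_0+\zeta\ln T\le1+\zeta J$. Since $\sigma_T\le1$, the lemma follows.
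\end{proof}

\begin{lemma}\label{lem.swing}
It holds that $\sum_{u=\alpha+1}^\beta\big[F_u+\sigma_u-\varphi_u(\bp_\beta)\big]\le CJ^2T\Dis$.
\end{lemma}
\begin{proof}
All sums over $u$ run from $1$ to $T$. The affine function $\bar\varphi=\frac1T\sum_u\varphi_u$ has slope $\bar\bg=(\bs_T-\bs_0)/T$, and $\|\bar\bg\|_*\le2/T$. Let $\chi_j=F_j-\bar\varphi(\bp_j)=\frac1T\sum_uB_{j,u}\ge0$. We bound the quantity
\begin{align*}
\Sigma=\sum_u\sum_{j\le u}W_{u-j}(\chi_j-B_{j,u})
\end{align*}
from both sides. Since $\chi_j-B_{j,u}=(\varphi_u-\bar\varphi)(\bp_j)$ and $\sum_u(\varphi_u-\bar\varphi)=0$,
\begin{align*}
\Sigma=\sum_u\ip{\bg_u-\bar\bg}{\bz_u-\bz_0}\le\sum_u\ip{\bs_T-\bs_{u-1}}{\bv_u}+2T\le\sum_u\sigma_{u-1}+3T .
\end{align*}

For the lower bound, the terms of $\Sigma$ with $j\ge1$ contribute at least $\sum_u\chi_u-\sum_u(1+16JTd_u)$, by $W_0=1$, $B_{u,u}\le1$ and Lemma \ref{lem.kernel} ii). For $j\le0$ we have
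\begin{align*}
\sum_uW_{u-j}\chi_j\ge TW_{T-j}\chi_j=\sum_uW_{T-j}B_{j,u}\qquad\text{and}\qquad W_{u-j}-W_{T-j}\le Tw_{u-j}.
\end{align*}
These terms thus contribute at least $-T\sum_ud_u$.

Comparing the two bounds and using Lemma \ref{lem.kinetic} gives $\sum_u(\chi_u+\sigma_u)\le CJ^2T\Dis$. Finally, $\sum_u[F_u-\varphi_u(\bp_T)]=\sum_u[\chi_u+\ip{\bar\bg}{\bp_u-\bp_T}]\le\sum_u\chi_u+4T$.
\end{proof}

\subsection{The energy cannot build up}

The next lemma shows that if the energy stays near its maximum on some interval, then it was not much lower on a far longer interval before it.

\begin{lemma}\label{lem.window}
There is an absolute constant $C_0\ge32$ such that the following holds with $\eta=C_0J^2/2$. Let $\alpha<\beta$ be any turning points, $M=\max_{0\le t\le\beta}H_t$, and $\Delta\ge1$. If $H_t\ge M-\Delta$ on $[\alpha,\beta]$, then
\begin{align*}
M-H_a\le\eta\Delta+12\,\frac{\beta-a}{\beta-\alpha}\quad\text{for all }a\in[0,\alpha],\qquad\text{and}\qquad\Theta\le\eta\Delta+\frac{14m}{\beta-\alpha}.
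\end{align*}
\end{lemma}
\begin{proof}
Let $N=\beta-\alpha$. By \eqref{eq.balance}, each swing $[\alpha',\beta']\subseteq[\alpha,\beta]$ has $\Dis\le\Delta+3\le4\Delta$. For every $\bp$,
\begin{align*}
\sum_{u=\alpha'+1}^{\beta'}\big[\varphi_u(\bp)-\varphi_u(\bp_{\beta'})\big]=\ip{\bs_{\beta'}}{\bp-\bp_{\beta'}}-\ip{\bs_{\alpha'}}{\bp-\bp_{\alpha'}}+\ip{\bs_{\alpha'}}{\bp_{\beta'}-\bp_{\alpha'}}.
\end{align*}
Let $j$ minimize $F_u+\sigma_u$ over $[\alpha+1,\beta]$. When the display is summed over the swings, its first two terms telescope, and the total is at least $-2\|\bp-\bp_j\|-4N$. Since $F\ge\varphi_u$, Lemma \ref{lem.swing} gives
\begin{align}\label{eq.nearmin}
F_j+\sigma_j\le F(\bp)+h+\frac2N\|\bp-\bp_j\|\quad\text{for all }\bp,\qquad\text{where } h=CJ^2\Delta\ge\Delta .
\end{align}
The choice $\bp=\bp_j$ gives $\sigma_j\le h$, and hence $U_j\ge M-2h$. The choice $\bp=\bp_i$ gives
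\begin{align*}
\psi_i:=F_i-F_j+h+\frac{4(j-i)}N\ge0\qquad\text{for all } i\le j .
\end{align*}

Fix $a\in[0,\alpha]$ and let $\Psi=\max_{a\le i\le j}\psi_i$. For $a\le i<j$,
\begin{align}\label{eq.maxprinciple}
U_j-U_i=\sum_{t\le j}(W_{j-t}-W_{i-t})\psi_t+\frac{4(j-i)}N\sum_{n\ge0}W_n\stackrel{(a)}{\le}h+\frac\Psi2-\psi_i+\frac{6(j-a)}N ,
\end{align}
where (a) drops the nonpositive terms with $t<i$, and uses $\psi_j=h$ and Lemma \ref{lem.kernel} i). The left side is at least $-2h$, because $U_i\le H_i\le M$. Either $\Psi=\psi_j=h$, or we can apply \eqref{eq.maxprinciple} at an index attaining $\Psi$. In both cases $\Psi\le6h+12(j-a)/N$. Now \eqref{eq.maxprinciple} with $i=a$ yields
\begin{align*}
M-H_a\le2h+U_j-U_a\le6h+\frac{12(j-a)}N .
\end{align*}
For $a=0$, the bound on $\Psi$ also gives $-F_j\le\psi_0\le6h+12m/N$. Taking $\bp=m\bx^*$ in \eqref{eq.nearmin}, for which $\|\bp-\bp_j\|\le m$, we obtain $\Theta\le7h+14m/N$. Both claims hold once $\eta\Delta\ge7h$.
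\end{proof}

From now on $C_0$ and $\eta$ are as in Lemma \ref{lem.window}, $\Lambda=2m^{1/r}$ and $\Gamma=(2\eta)^{r+1}$.

\begin{lemma}\label{lem.harnack}
Let $\beta$ be a turning point and $M=\max_{0\le t\le\beta}H_t$. Then for all $t\in[0,\beta]$,
\begin{align*}
M-H_t\le(2\eta)^r(M-H_\beta+12\Lambda).
\end{align*}
\end{lemma}
\begin{proof}
Let $\Delta_i=(2\eta)^i(M-H_\beta+12\Lambda)$, and suppose that the claim fails. Then for each $i\in[0,r]$ there is a last index $t_i<\beta$ with $H_{t_i}<M-\Delta_i$. Let $\alpha_i$ be the first turning point after $t_i$. We have $H_t\ge M-\Delta_i$ on $[\alpha_i,\beta]$, while \eqref{eq.balance} gives $H_{\alpha_i}<M-\Delta_i+2<H_\beta$. In particular, $\alpha_r\le\dots\le\alpha_0<\beta$. For $i<r$, Lemma \ref{lem.window} on $[\alpha_i,\beta]$ with $a=\alpha_{i+1}$ gives
\begin{align*}
12\,\frac{\beta-\alpha_{i+1}}{\beta-\alpha_i}\ge\Delta_{i+1}-2-\eta\Delta_i=\eta\Delta_i-2\ge12\Lambda .
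\end{align*}
Thus $\beta-\alpha_r\ge\Lambda^r>m$, which is impossible.
\end{proof}

\subsection{Proof of Lemma \ref{lem.epoch}}
\begin{proof}
Apply Lemma \ref{lem.harnack} with $t=0$ at the turning point where $H$ is largest. By \eqref{eq.balance}, no value of $H$ in the epoch exceeds this one by more than $2$. Hence
\begin{align}\label{eq.sup}
\max_{0\le t\le m}H_t\le2+(2\eta)^r(2+12\Lambda)\le\Lambda\Gamma .
\end{align}
We claim that $U_m\le2\Lambda\Gamma-\Theta/\Gamma$. Let $\beta$ now be the last turning point, and let $M=\max_{0\le t\le\beta}H_t$.

\textit{Case 1: $\beta\ge m/2$.} Lemma \ref{lem.harnack} and Lemma \ref{lem.window} on $[0,\beta]$ give
\begin{align*}
\Theta\le\eta(2\eta)^r(M-H_\beta+12\Lambda)+28\le\Gamma(M-H_\beta+12\Lambda).
\end{align*}
So $U_m\le H_\beta+2\le M+12\Lambda+2-\Theta/\Gamma$, and the claim follows from \eqref{eq.sup}.

\textit{Case 2: $\beta<m/2$.} Convexity gives $-\Theta\ge\varphi_u(m\bx^*)=-B_{0,u}+m\ip{\bg_u}{\bx^*}$. Since $\bp_j=\mathbf{0}$ for $j\le0$, we also have $d_u\ge W_{u-1}B_{0,u}\ge B_{0,u}/(8Jm)$. Sum over $\beta<u\le m$, divide by $m$, and use $\ip{\bs_m-\bs_\beta}{\bx^*}\ge-\sigma_m-1$. This gives
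\begin{align*}
\frac\Theta2\le8J\Big(\sum_{u=\beta+1}^md_u+\sigma_m+1\Big)\stackrel{(a)}{\le}8J\,(H_\beta+3-U_m),
\end{align*}
where (a) is \eqref{eq.balance}. The claim follows from \eqref{eq.sup} and $\Gamma\ge16J$.

The epoch ends at the point given by $m\hat\bx=\bz_m/2=\sum_{n\ge0}\frac{W_n}2\bp_{m-n}$. These weights sum to less than $1$, and $F(\mathbf{0})=0$. So $F(m\hat\bx)\le U_m/2$ by convexity, and $F(m\hat\bx)+\Theta\le(1-\frac1{2\Gamma})\Theta+\Lambda\Gamma$. Multiplying by $\lambda/m^2=m^{-1-2/q}$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm.dafw}}
\begin{proof}
By \eqref{eq.smooth} and convexity, the point produced in Line 2 has objective value at most $L/2\le1$. Applying Lemma \ref{lem.epoch} to the $S$ epochs gives, for every integer $r\ge1$,
\begin{align}\label{eq.final}
f(\hat\bx)\le e^{-S/(2\Gamma)}+4\,m^{1/r}\,\Gamma^2\,m^{-1-2/q}.
\end{align}
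Let $r=\lfloor\omega/(3\ln\ln K)\rfloor-2$. If $K$ exceeds a suitable absolute constant, then $C_0J^2\le(\ln K)^3$ and $r\ge\omega/(4\ln\ln K)\ge1$. Consequently,
\begin{align*}
\Gamma\le(\ln K)^{3(r+1)}\le\frac{e^\omega}{4\ln K},\qquad m^{1/r}\le e^{4\omega},\qquad m\ge\frac{K-1}{2S}\ge\frac{K}{8e^{\omega}} .
\end{align*}
Since $1+2/q\le2$, inequality \eqref{eq.final} gives $f(\hat\bx)\le K^{-2}+256\,e^{8\omega}K^{-1-2/q}$. For the finitely many smaller values of $K$, \eqref{eq.final} with $r=1$ bounds $f(\hat\bx)$ by an absolute constant. Undoing the normalization \eqref{eq.normal} proves the theorem.
\end{proof}

\end{document}
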